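# A Risk Comparison of Ordinary Least Squares vs Ridge Regression When the Data Choose the Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each fixed penalty, least squares on the top principal components (PCA-OLS) has at most 4 times the risk of ridge regression (RR). We determine what happens when the penalty is chosen from the same responses. With Gaussian noise the factor 4 survives exactly under Mallows' $C_p$, marginal likelihood and (for $n\ge 2p$) generalized cross validation, but it can fail under leave-one-out cross validation. With symmetric noise and an arbitrary tuning rule the sharp factor is $3+\sqrt5$, one case of an exact formula for all spectral filters. With skewed noise, cross validation can make the ratio arbitrarily large.

## 1. Introduction

Let $\mathbf X$ be a fixed $n\times p$ matrix of rank $r$, and suppose we observe
$$Y=\mathbf X\beta+\epsilon,$$
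where the $\epsilon_i$ are independent with mean zero and variance $\sigma^2$. An estimator is judged by
$$\mathrm{Risk}(\hat\beta)=\tfrac1n\,\mathbb E\|\mathbf X\hat\beta-\mathbf X\beta\|^2 .$$

Dhillon et al. (2013) proved that PCA-OLS with eigenvalue threshold $\lambda$ has at most 4 times the risk of ridge regression with penalty $\lambda$. They remark that the comparison holds however $\lambda$ is selected, and give cross validation as an example. Their proof, however, needs $\lambda$ to be independent of $Y$. We ask whether the comparison holds when $\lambda$ is computed from $Y$, and with what constant.

Later comparisons also fix the tuning of the benchmark independently of the noise. Ali et al. (2019) obtain the factor 1.6862 for gradient flow, and Hucker et al. (2025) treat conjugate gradients. Wu et al. (2026) and Kim et al. (2026) compare gradient descent, PCA-OLS and other filters in random design, up to unspecified constants. Data-driven penalties are usually studied through oracle inequalities (Kneip, 1994; Golubev, 2010), which carry additive remainders. We know of no earlier sharp multiplicative comparison at a data-driven penalty.

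The last two columns below are our main results. The constants hold for every design and every $\beta$, and none can be lowered. The monotone rules, defined below, include several standard selectors.

| Estimator compared with RR | Fixed $\lambda$ | Monotone rule, Gaussian noise | Any rule, symmetric noise |
|---|---|---|---|
| PCA-OLS | $4$ | $4$ | $3+\sqrt5$ |
| PCA-OLS, best randomized threshold | $2$ | $2$ | $3$ |
| Gradient flow | $\approx1.686$ | $\approx1.686$ | $2$ |

The 2 for fixed $\lambda$ is essentially the classical factor between ideal projection and ideal linear shrinkage (Donoho and Johnstone, 1994).

### 1.1 The Risk of Tuned Ridge Regression (RR)

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $\mathbf X\mathbf X^\top/n$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Write
$$y_j=u_j^\top Y=\theta_j+z_j,\qquad \theta_j=u_j^\top\mathbf X\beta,\qquad z_j=u_j^\top\epsilon .$$
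Ridge regression with penalty $\lambda\in[0,\infty]$ estimates $\theta_j$ by $s_jy_j$, where $s_j=\lambda_j/(\lambda_j+\lambda)$ for $j\le r$ and $s_j=0$ for $j>r$.

A *rule* is any measurable function $\hat\lambda(Y)\in[0,\infty]$. It may even use the true $\beta$. Evaluating $s_j$ at $\hat\lambda$ gives
$$n\,\mathrm{Risk}(\hat\beta_{RR})=\sum_{j\le r}\mathbb E\big[s_j^2z_j^2+(1-s_j)^2\theta_j^2-2s_j(1-s_j)\theta_jz_j\big].\tag{1}$$
For fixed $\lambda$ the last term has mean zero, leaving variance plus bias. A rule can use this term to cancel bias against noise. PCA-OLS has no such term, since its weights are 0 or 1.

Standard rules take the largest minimizer of a criterion over a closed set $\Lambda\subseteq[0,\infty]$, such as a grid. Mallows' $C_p$, marginal likelihood and generalized cross validation use
$$C_p=\sum_{j\le r}\big[(1-s_j)^2y_j^2+2\hat\sigma^2s_j\big],\qquad \mathrm{ML}=\sum_{j\le r}\big[(1-s_j)y_j^2-\hat\sigma^2\log(1-s_j)\big],$$
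$$\mathrm{GCV}=\frac{\sum_{j\le n}(1-s_j)^2y_j^2}{\big(\sum_{j\le n}(1-s_j)\big)^2}.$$
Here $\hat\sigma^2>0$ is a constant or a function of $\sum_{j>r}y_j^2$, and GCV is defined at $\lambda=0$ by continuity. Leave-one-out cross validation (LOOCV) minimizes $\sum_i(Y_i-[HY]_i)^2/(1-H_{ii})^2$, where $H=\sum_js_ju_ju_j^\top$. It agrees with GCV when the diagonal entries of $H$ are equal.

Call a rule *monotone* if it depends only on $y_1^2,\dots,y_n^2$ and, for each $j\le r$, $\min(\hat\lambda,\lambda_j)$ is nonincreasing in $y_j^2$ when the other coordinates are held fixed. The second condition says that $\max(s_j,\frac12)$ is nondecreasing in $|y_j|$.

**Lemma 1.** *For every $\Lambda$, the $C_p$ and ML rules are monotone. The GCV rule is monotone if $n\ge2r$.*

The appendix contains the proof.

## 2. Ordinary Least Squares with a Tuned Threshold (PCA-OLS)

A *filter* is a measurable function $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$. It may be random, independently of $Y$, and $\mathbb E_f$ averages over this randomness. Given a rule $\hat\lambda$, the estimator $\hat\beta_f$ estimates $\theta_j$ by $f(s_j)y_j$. We compare it with ridge regression tuned by the same rule. The three rows of the table correspond to the following filters.

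- **PCA-OLS** has $f(s)=\mathbf 1\{s\ge\frac12\}$. It is least squares on the components with $\lambda_j\ge\hat\lambda$, and we denote it by $\hat\beta_{PCA}$.
- **A randomized threshold** has $f(s)=\mathbf 1\{s\ge V\}$ for a random $V\in(0,1)$. It is PCA-OLS at the threshold $\hat\lambda V/(1-V)$.
- **Gradient flow**, stopped at time $1/\hat\lambda$, has $f(s)=1-e^{-s/(1-s)}$. Its constant for fixed $\lambda$ is $k_*^2\approx1.686$, where $k_*=\max_sf(s)/s$ (Ali et al., 2019).

Our first theorem shows that monotone tuning leaves all three constants unchanged.

**Theorem 2 (Risk Inflation under Monotone Rules).** *If the noise is Gaussian and the rule is monotone, then*
$$\mathrm{Risk}(\hat\beta_{PCA})\le4\,\mathrm{Risk}(\hat\beta_{RR}).$$
*The same holds for gradient flow with the constant $k_*^2$, and for $V$ uniform on $[\frac14,\frac34]$ with the constant $2$. These constants are sharp, and no law of $V$ gives less than $2$.*

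**Proof.** Fix $j\le r$, condition on the other coordinates, and drop the index. Then $y\sim N(\theta,\sigma^2)$ and $s$ is a function of $|y|$. Let $g,h\ge0$ be bounded, with $g$ nondecreasing and zero on $[0,\frac12]$. We have
$$\mathbb E[h(s)\,\theta y]\ge0,\qquad \mathbb E[g(s)\,yz]\ge0.$$
The first holds because, given $|y|$, the sign of $y$ is at least as likely to agree with that of $\theta$ as to disagree. (This is the argument familiar from the positive-part James–Stein estimator.) The second is Chebyshev's covariance inequality, since $g(s)y$ is a nondecreasing function of $y$.

As $\mathbb E[\theta z]=0$, a constant $C$ is therefore valid once we find such $g,h$ and a number $c$ with
$$C(sy-\theta)^2-\mathbb E_f(f(s)y-\theta)^2+c\,\theta z\ \ge\ g(s)\,yz+h(s)\,\theta y\tag{2}$$
for all $s\in[0,1]$ and all real $\theta,z$, where $y=\theta+z$.

For a deterministic filter and $k\ge1$, write $f=f(s)$ and put
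$$A=ks-f,\qquad B=k(1-s)-(1-f).$$
Then $A+B=k-1$ and $k(sy-\theta)=(Az-B\theta)+(fy-\theta)$. Squaring the latter gives
$$k^2(sy-\theta)^2-(fy-\theta)^2+2(k-1)\theta z=(Az-B\theta)^2+2Af\,yz+2B(1-f)\,\theta y.\tag{3}$$
For PCA-OLS take $k=2$. Then $Af=(2s-1)_+$ and $B(1-f)=(1-2s)_+$, so (2) holds with $C=4$. For gradient flow, the appendix derives (2) from (3) with $k=k_*$.

For $V$ uniform on $[\frac14,\frac34]$, let $q=\mathbb P(V\le s)$, which is $2s-\frac12$ clipped to $[0,1]$. With $C=2$ and $c=1$, the left side of (2) is
$$(2s^2-q)y^2+(1+2q-4s)\theta y=\begin{cases}2s^2y^2+(1-4s)\theta y,& s\le\frac14,\\ 2(s-\frac12)^2y^2,&\frac14\le s\le\frac34,\\ 2(1-s)^2y^2+(4s-3)yz,& s\ge\frac34.\end{cases}$$
So (2) holds with $g=(4s-3)_+$ and $h=(1-4s)_+$.

For sharpness take $n=p=1$ and a constant rule. At $\theta=0$ the risk ratio is $\mathbb E_ff(s)^2/s^2$, which attains $4$ for PCA-OLS and $k_*^2$ for gradient flow. For any law of $V$ and $s=\frac12$, the ratio is $4q$ at $\theta=0$ and tends to $4(1-q)$ as $\theta\to\infty$. One of these is at least 2. ∎

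Now let the rule be arbitrary. Define $C(f)$ to be the smallest $C\in[0,\infty]$ such that $\mathrm{Risk}(\hat\beta_f)\le C\,\mathrm{Risk}(\hat\beta_{RR})$ for all designs, all $\beta$, all rules and all symmetric noise laws. For a bounded random variable $K$, let
$$\Phi(K)=\max_{(e,a)\ne0}\frac{\mathbb E\big(Ke+(K-1)a\big)^2+a^2}{e^2+a^2}.\tag{4}$$
This is the largest eigenvalue of a $2\times2$ matrix.

**Theorem 3 (Risk Inflation under Arbitrary Rules).** *For every filter,*
$$C(f)=\sup_{0<s<1}\ \max\left\{\Phi\Big(\frac{f(s)}s\Big),\ \Phi\Big(\frac{1-f(s)}{1-s}\Big)\right\}.$$

**Proof.** Call the right side $C$. Taking $e=0$ in (4) shows that $C\ge1$. For the upper bound we may assume $C<\infty$. We claim that for all $s\in[0,1]$ and all $\theta,z$,
$$D:=\mathbb E_f(f(s)y-\theta)^2-C(sy-\theta)^2\ \le\ (C-1)\operatorname{sign}(\theta z)\min(\theta^2,z^2).\tag{5}$$
The right side does not involve $s$ and is odd in $z$. Each $z_j$ is symmetric, so taking expectations and summing over $j$ gives $C(f)\le C$.

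To prove (5), let $e=sy-\theta$ be the ridge error. For $0<s<1$ the identity
$$f(s)y-\theta=Ke+(K-1)a\tag{6}$$
holds with either of the two choices
$$(K,a)=\Big(\frac{f(s)}s,\ \theta\Big)\qquad\text{or}\qquad(K,a)=\Big(\frac{1-f(s)}{1-s},\ -z\Big).$$
For $s\in\{0,1\}$ it holds with $K=1$ and either value of $a$. Use the choice with the smaller $|a|$. Then (4) gives $D\le(C-1)a^2$, which is (5) when $\theta z\ge0$.

If $\theta z<0$, we may assume $\theta>0>z$, so that $a=\min(\theta,|z|)$. Then $-e=s|z|+(1-s)\theta=a+d$ for some $d\ge0$, and (6) equals $-(a+Kd)$. Taking $a=0$ in (4) gives $\mathbb EK^2\le C$, so also $\mathbb EK\le C$. Hence
$$D=(1-C)a^2+2ad\,(\mathbb EK-C)+d^2(\mathbb EK^2-C)\le-(C-1)a^2,$$
which proves (5).

For the lower bound, fix $s\in(0,1)$, one of the two choices of $K$, and a pair $(e,a)$. The linear map $(\theta,z)\mapsto(e,a)$ is invertible. Let $(\theta,b)$ be the preimage of the pair. By continuity it is enough to treat pairs with $b\neq0$.

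Take $n=p=1$, $\mathbf X=1$, $\beta=\theta$, and noise $\pm b$ with equal probabilities. When $Y=\theta+b$, let the rule produce the weight $s$. When $Y=\theta-b$, let it produce the weight 0 for the first choice of $K$ and the weight 1 for the second. On this second outcome both estimators have squared error $a^2$. By (6), the risk ratio is exactly the quotient in (4). ∎

**Corollary 4.** *PCA-OLS has $C(f)=3+\sqrt5$, and gradient flow has $C(f)=2$. Every randomized threshold has $C(f)\ge3$, with equality for $V$ uniform on $[\frac13,\frac23]$.*

The calculation is in the appendix. Both theorems are proved one coordinate at a time, so they also hold for the estimation error $\mathbb E\|\hat\beta-\beta\|^2$. Moreover, (5) applies to any data-dependent weights in $[0,1]$. For example, under symmetric noise, hard thresholding at $2\hat t$ has at most $3+\sqrt5$ times the risk of soft thresholding at $\hat t$, however $\hat t$ is chosen.

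Two further bounds are proved in the appendix. The first recovers the factor 4 approximately when the risk is large compared with $\sigma^2/n$. The second dispenses with symmetry.

**Proposition 5.** *For every rule:*

*(a) If the noise is Gaussian, then $\sqrt{\mathrm{Risk}(\hat\beta_{PCA})}\le2\sqrt{\mathrm{Risk}(\hat\beta_{RR})}+4\sigma\sqrt{2/n}$.*

*(b) If $\mathbb E\epsilon_i^4\le\kappa\sigma^4$ for all $i$, where $\kappa\ge3$, then $\mathrm{Risk}(\hat\beta_{PCA})\le(5+16\kappa)\,\mathrm{Risk}(\hat\beta_{RR})$.*

## 3. Examples

The lower bound in Theorem 3 uses an artificial rule. The following examples use cross validation itself, minimized over all of $[0,\infty]$. For $n=2$ and $p=1$, differentiating GCV gives
$$s_1=(1-y_2^2/y_1^2)_+ .\tag{7}$$

**Symmetric noise: GCV approaches $3+\sqrt5$.** Take $\mathbf X=(1,0)^\top$, $\beta=1$ and $b=2+\sqrt5$. Let the noise be symmetric with $|\epsilon_1|=b$. Let $|\epsilon_2|=(1+b)/\sqrt2$ with probability $1-\delta$. Otherwise let $|\epsilon_2|$ take the larger value that makes its variance $b^2$.

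Suppose $|\epsilon_2|$ takes the smaller value. If $\epsilon_1=b$, then (7) gives $s_1=\frac12$, and the errors of PCA-OLS and RR are $b$ and $(b-1)/2$. If $\epsilon_1=-b$, then $s_1=0$ because $(b-1)^2<(1+b)^2/2$, and both errors are $-1$. The errors are bounded on all outcomes, so as $\delta\to0$ the risk ratio tends to
$$\frac{b^2+1}{(b-1)^2/4+1}=3+\sqrt5 .$$

**Skewed noise: LOOCV has an unbounded ratio.** Take $\mathbf X=(1,1)^\top$, for which LOOCV and GCV agree. By (7), $\hat\beta_{RR}$ is the harmonic mean $2Y_1Y_2/(Y_1+Y_2)$ if $Y_1Y_2>0$, and is 0 otherwise. Let $\beta=4$ and $M\ge3$. Let $\epsilon_1\in\{2,-2M\}$ and $\epsilon_2\in\{-1,4M\}$ have mean zero. Both then have variance $4M$ and kurtosis at most $\kappa=4M$.

With probability above $\frac12$ we observe $Y=(6,3)$. There RR returns exactly 4, while PCA-OLS returns 4.5, so $\mathrm{Risk}(\hat\beta_{PCA})\ge\frac18$. If $\epsilon_1=-2M$ then $\hat\beta_{RR}=0$, and on the remaining outcome $0<\hat\beta_{RR}<12$. Thus
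$$\mathrm{Risk}(\hat\beta_{RR})\le\frac{16}{M+1}+\frac{64}{4M+1}\le\frac{32}M .$$
The ratio is at least $\kappa/1024$. So no constant is valid under second moment assumptions alone, and Proposition 5(b) has the right order in $\kappa$.

**Gaussian noise: LOOCV exceeds 4.** The appendix constructs problems with $n=p=4$ and standard Gaussian noise in which LOOCV and GCV agree and
$$\mathrm{Risk}(\hat\beta_{PCA})\ge4\,\mathrm{Risk}(\hat\beta_{RR})+c_0\sqrt{\mathrm{Risk}(\hat\beta_{RR})}.\tag{8}$$
Here $c_0>0$ is an absolute constant and the risks can be arbitrarily large. So Theorem 2 does not extend to LOOCV, or to GCV with no condition on $n$, and the additive term in Proposition 5(a) is needed.

## 4. Conclusion

The comparison of PCA-OLS with ridge regression survives data-driven tuning, with a constant that depends on the rule and the noise. It remains 4 for monotone rules under Gaussian noise, is $3+\sqrt5$ for arbitrary rules under symmetric noise, and in general grows linearly with the kurtosis. For LOOCV under Gaussian noise we have shown only that the best constant lies in $(4,3+\sqrt5\,]$. Out-of-sample risk under a general covariance is not covered.

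## Appendix A.

**Proof of Lemma 1.** We may assume $\Lambda$ has more than one point, so that each criterion has a finite minimum. Fix $j\le r$ and the other coordinates. Each criterion has the form $a(\lambda)y_j^2+b(\lambda)$. We use the standard exchange argument of comparative statics (Topkis, 1978). Suppose the rule selects $\lambda$ at one value of $y_j^2$ and $\lambda'$ at a larger one. Adding the two optimality inequalities gives $a(\lambda')\le a(\lambda)$. It therefore suffices to show that
$$a(\lambda)<a(\lambda')\quad\text{whenever }\lambda<\lambda'\text{ and }\lambda\le\lambda_j .$$
This is clear for $C_p$ and ML, where $a$ is $(1-s_j)^2$ or $1-s_j$. For GCV it is clear when $\lambda=0$, since $a(0)=0$. For $\lambda>0$ we have $a(\lambda)^{-1/2}=\sum_{i\le n}(\lambda+\lambda_j)/(\lambda+\lambda_i)$, so
$$a(\lambda)^{-1/2}-a(\lambda')^{-1/2}=\Big(1-\frac\lambda{\lambda'}\Big)\sum_{i\le n}\frac{\lambda_j-\lambda_i}{(\lambda+\lambda_i)(1+\lambda_i/\lambda')},$$
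including when $\lambda'=\infty$. Each of the $n-r$ terms with $\lambda_i=0$ is at least 1. Each of the other $r$ terms exceeds $-1$. Since $n\ge2r$, the sum is positive. ∎

**The gradient flow filter.** Put $x=s/(1-s)$. Then $f=1-e^{-x}\ge s$ and $f'(s)=(1+x)^2e^{-x}$. Thus $f'$ increases on $[0,\frac12]$ and decreases afterwards.

The ratio $f(s)/s$ tends to 1 at both ends and equals $2(1-e^{-1})>\frac54$ at $s=\frac12$. So it is maximized at an interior point $s_*$, where $f'(s_*)=k_*$. Strict convexity on $[0,\frac12]$ forces $s_*>\frac12$. The equation $f=sf'$ at $s_*$ reads $e^x=1+x+x^2$, and hence
$$\frac54<k_*=\frac{(1+x)^2}{1+x+x^2}\le\frac43 .\tag{9}$$

Use (3) with $k=k_*$, so that $A,B\ge0$. On $[s_*,1]$ we have $A'=k_*-f'\ge0$. Hence $g=2Af\,\mathbf 1\{s\ge s_*\}$ and $h=2B(1-f)$ satisfy the conditions preceding (2). It remains to show that
$$(Az-B\theta)^2+2Af(\theta+z)z\ge0\qquad\text{for }s\le s_* .$$
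This quadratic form in $(z,\theta)$ has nonnegative diagonal entries and determinant $Af\,[2(k_*-1)B-Af]$.

On $[0,\frac13]$ we have $A\le(k_*-1)s\le(k_*-1)/3$. Since $f'(\frac13)=\frac94e^{-1/2}>\frac43$, we have $f'\ge k_*$ on $[\frac13,s_*]$, so $A$ is nonincreasing there. Thus $A\le(k_*-1)/3$ on all of $[0,s_*]$, which gives $B\ge2A$. By (9), $Af\le B/2\le2(k_*-1)B$, so the determinant is nonnegative. ∎

**Proof of Corollary 4.** With $m_1=\mathbb EK$ and $m_2=\mathbb EK^2$, $\Phi(K)$ is the largest eigenvalue of
$$G=\begin{pmatrix}m_2&m_2-m_1\\ m_2-m_1&m_2-2m_1+2\end{pmatrix}.$$
For deterministic $K$, (4) shows that $\Phi$ is convex. Direct calculation gives $\Phi(0)=\Phi(\frac43)=2$ and $\Phi(2)=3+\sqrt5$.

For PCA-OLS, all values of $K$ in Theorem 3 lie in $[0,2]$, and $K=2$ occurs at $s=\frac12$. For gradient flow they lie in $[0,\frac43]$ by (9), and $(1-f)/(1-s)\to0$ as $s\to1$. This gives the first two claims.

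For a randomized threshold at $s=\frac12$, one of the two choices of $K$ equals 2 with probability $q\ge\frac12$ and is otherwise 0. Taking $e=a=1$ in (4) gives $\Phi(K)\ge1+4q\ge3$.

Now let $V$ be uniform on $[\frac13,\frac23]$. By symmetry it suffices to treat $K=f(s)/s$. Here $m_1=q/s$ and $m_2=q/s^2\le\frac94$, where $q$ is $3s-1$ clipped to $[0,1]$. The top left entry of $3I-G$ is positive, and
$$s^2\det(3I-G)=3s^2-4q+6qs-q^2 .$$
On the three thirds of $[0,1]$ this equals $3s^2$, $3(2s-1)^2$ and $3s^2+6s-5$ respectively. Each is nonnegative on its interval, so $\Phi(K)\le3$. ∎

**Proof of Proposition 5.** (a) We use the ordered process method (Kneip, 1994; Golubev, 2010). Put
$$W(\lambda)=\sum_{j\le r}s_j(1-s_j)\theta_jz_j,\qquad b(\lambda)=\sum_{j\le r}(1-s_j)^2\theta_j^2 .$$
The map $s\mapsto s(1-s)$ is 1-Lipschitz and every $s_j$ decreases with $\lambda$. Hence
$$\mathrm{Var}(W(\lambda)-W(\lambda'))\le\sigma^2|b(\lambda)-b(\lambda')|.$$
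The Sudakov–Fernique inequality states that, of two almost surely bounded Gaussian processes with equal means, the one with smaller increment variances has the smaller expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). Comparing with a standard Brownian motion $\mathcal B$ at the times $b(\lambda)$ gives, for $\delta>0$,
$$\mathbb E\sup_\lambda\,[W(\lambda)-\delta b(\lambda)]\le\mathbb E\sup_{t\ge0}\,[\sigma\mathcal B_t-\delta t]=\frac{\sigma^2}{2\delta}.$$
Let $m$ be the right side of (1) without its last term. Then $\mathbb Eb(\hat\lambda)\le m$, and optimizing $\delta$ gives $\mathbb EW(\hat\lambda)\le\sigma\sqrt{2m}$. So $n\,\mathrm{Risk}(\hat\beta_{RR})\ge m-2\sigma\sqrt{2m}$, which implies
$$\sqrt m\le\sqrt{n\,\mathrm{Risk}(\hat\beta_{RR})}+2\sqrt2\,\sigma.$$
Finally, as in Dhillon et al. (2013), $z_j^2\le4s_j^2z_j^2$ on kept coordinates and $\theta_j^2\le4(1-s_j)^2\theta_j^2$ on the others. So $n\,\mathrm{Risk}(\hat\beta_{PCA})\le4m$.

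(b) Scale so that $\sigma=1$ and fix a coordinate. Then $\mathbb Ez^2=1$ and $\mathbb Ez^4\le\kappa$. If $\theta=0$ the factor 4 holds pointwise, so by a change of sign we may assume $\theta>0$. Let $N_\pm=\mathbb E\min(z_\pm,\theta)^2$, where $z_\pm$ are the positive and negative parts of $z$. Hölder's inequality and a split at $z_-=\theta$ give
$$\frac1{2\sqrt\kappa}\le\frac{\mathbb E|z|}2=\mathbb Ez_-\le\sqrt{N_-}+\kappa^{1/4}(N_-/\theta^2)^{3/4}.$$
One of the last two terms is at least $1/(4\sqrt\kappa)$. In either case $16\kappa N_-\ge\min(1,\theta^2)\ge N_+$.

Define $D$ as in (5), with $C=5+16\kappa$. Since $0\le K\le2$, (6) is at most $2|e|+|a|$ in absolute value. Cauchy–Schwarz then gives $D\le Ca^2/(C-4)$. When $z<0$, the proof of Theorem 3 gives $D\le-(C-1)a^2$. Therefore
$$\mathbb ED\le\Big[\frac{16\kappa C}{C-4}-(C-1)\Big]N_-\le0,$$
because $16\kappa C=C(C-5)\le(C-1)(C-4)$. ∎

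**Cross validation can exceed the factor 4 under Gaussian noise.** Let $n=p=4$ and $\sigma=1$. Take $u_1,\dots,u_4$ to be the columns of a Hadamard matrix divided by 2. The diagonal entries of $H$ are then equal, so LOOCV and GCV agree. For large $T$ set
$$\tau=2+\frac1T,\qquad\gamma^2=\frac{2T^2}{1+2\tau},\qquad c=\frac{2\tau^2}{1+2\tau}.$$
For small $\eta>0$ take
$$(\lambda_1,\dots,\lambda_4)=(1+\eta^{-1},\,1+\eta^{-1},\,1,\,1-c\eta),\qquad\theta=(\gamma/\sqrt\eta,\,0,\,T-3,\,0).$$
We first let $\eta\to0$ and then take $T$ large.

*Step 1: the limit $\eta\to0$.* Constants in this step may depend on $T$. Put $t=1+\lambda$, $S=y_3^2+y_4^2$ and $R=y_1^2+y_2^2$. Then $\mathrm{GCV}=\sum w_j^2y_j^2/(\sum w_j)^2$, where
$$w_1=w_2=\frac{\eta t}{1+\eta t},\qquad w_3=1,\qquad w_4=\frac t{t-c\eta}.$$
For fixed noise, uniformly over bounded $t\ge1$, expansion gives $4\,\mathrm{GCV}=S+\eta\gamma^2\Gamma(t)+o(\eta)$. Here
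$$\Gamma(t)=t^2-(1+2\tau)Pt-\frac{\tau^2Q}t,\qquad P=\frac{y_3^2+y_4^2}{T^2},\qquad Q=\frac{y_3^2-y_4^2}{T^2}.$$
Note that
$$t^2\Gamma'(t)=2t^3-(1+2\tau)Pt^2+\tau^2Q,\tag{10}$$
$$\Gamma(t)-\Gamma(1)=(t-1)\big[t+1-(1+2\tau)P+\tau^2Q/t\big].\tag{11}$$
The cubic (10) has at most two positive roots, so $\Gamma$ has at most one local minimum in $(1,\infty)$. By (11), a tie with $t=1$ requires $Q>0$ and $(1+2\tau)P=1+2\tau\sqrt Q$, which has probability zero. So $\Gamma$ almost surely has a unique minimizer $\hat t$ on $[1,\infty)$. By (10), also $\hat t\ne2$ almost surely.

The inequality $\mathrm{GCV}(\hat\lambda)\le\mathrm{GCV}(0)$ gives, with $w_1$ evaluated at $\hat\lambda$,
$$w_1^2R+S\le\big(\eta^2R+S+O(\eta S)\big)\big(1+w_1+O(\eta)\big)^2 .$$
On the event $|z_1|\le\theta_1/2$ we have $R\ge\gamma^2/(4\eta)$. There $w_1^2=O(\eta^2+\eta S(w_1+\eta))$, and so $w_1=O(\eta(1+S))$. In particular $\hat\lambda$ stays bounded for fixed noise, and therefore $1+\hat\lambda\to\hat t$ almost surely.

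Both estimators have error at most $|z_1|+2w_1\theta_1$ in the first coordinate, and $w_1\theta_1=O(\sqrt\eta\,(1+S))$ on the event above. Its complement has probability exponentially small in $1/\eta$, while the losses are always $O(\eta^{-1}+\|z\|^2)$. By dominated convergence, both risks converge to those given by the weights $s_1=s_2=1$ and $s_3=s_4=1/\hat t$. In this limit, coordinates 1, 2 and 4 each have mean squared error at most 1.

*Step 2: large $T$.* Constants are now absolute. Let $\Delta$ be the squared error of PCA-OLS minus 4 times that of RR, in coordinate 3. Put $v=y_3-T=z_3-3$. We may restrict to the event $|z_3|,|z_4|\le T^{1/4}$, whose complement contributes $o(1)$ to $\mathbb E\Delta$. On this event both $P$ and $Q$ equal $1+2v/T+O(T^{-3/2})$.

The minimum over $t\ge1$ of the bracket in (11) is
$$1+2\tau\sqrt Q-(1+2\tau)P=-(2+2\tau)v/T+O(T^{-3/2}).$$
So the events $\{\hat t>1\}$ and $\{v>0\}$ can differ only where $|v|=O(T^{-1/2})$. If $\hat t=1$, then $\Delta=-3z_3^2$.

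If $\hat t>1$, it is the largest root of (10). At $P=Q=1$ this cubic factors as $(t-\tau)(2t^2-t-\tau)$, and its largest root $\tau$ is simple. The implicit function theorem gives
$$\hat t=2+\frac{1+8v}T+O(T^{-3/2}).$$
Since $v\ge-O(T^{-1/2})$, we have $\hat t>2$ for large $T$. So PCA-OLS discards coordinate 3, while RR estimates it by
$$y_3/\hat t=T/2-3v/2-1/4+O(T^{-1/2}).$$
It follows that $\Delta=\theta_3^2-4(\theta_3-y_3/\hat t)^2=T(5-6v)+O(\sqrt T)$.

The density of $v$ is proportional to $e^{-3v}e^{-v^2/2}$. Comparison with the exponential law gives $\mathbb E[v\mid v>0]\le\frac13$. Therefore
$$\mathbb E\Delta=T\,\mathbb E\big[(5-6v)\mathbf 1\{v>0\}\big]+O(\sqrt T)\ge3T\,\mathbb P(v>0)-O(\sqrt T).$$
Both limiting risks are of order $T^2$. Taking $T$ large and then $\eta$ small proves (8). ∎
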